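# Exact Incremental Shortest Paths for Graphs with Small Hub Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shortest path queries in directed graphs whose arcs are inserted or shortened over time. Assume that every intermediate graph has unique shortest paths and admits hub labels of size at most $h$. We give a deterministic exact distance oracle with worst-case update and query time $2^{O(\sqrt{\log n\,\log(h\log n)})}$, which is $n^{o(1)}$ whenever $h=n^{o(1)}$. The algorithm is given $h$ but not the labels, and a nonempty initial graph takes polynomial preprocessing. For polynomially many updates, we obtain the same bound, amortized, with deletions announced in advance, provided the arcs that survive each time window also form such a graph. Without this last assumption, deletions require almost linear time per operation even for $h=O(\log n)$, unless the online matrix-vector conjecture fails.

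## 1 Introduction

A distance oracle answers point-to-point shortest path queries without searching the whole graph. Some of the fastest exact oracles are *hub labelings* [8, 12]: every vertex stores its distances to and from a few hubs, and every shortest path contains a hub stored by both of its ends. Abraham, Delling, Goldberg, and Werneck [2] showed that a vertex ordering determines a canonical labeling, and that good orderings give small labels on road networks and several other kinds of graphs. Small labels are also a common consequence of the usual structural assumptions: small highway dimension [1], small skeleton dimension [16], and small treewidth [12].

Labels are hard to keep up to date. If many sources reach many targets through one arc, then shortening this arc changes the labels of all the sources or of all the targets. Abraham et al. [2] suggest handling traffic by running the preprocessing again. Later work repairs the affected labels [3], or uses hubs that do not depend on the lengths [6, 14]. In all these methods, one update may rewrite $\Omega(n)$ labels.

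Fast updates are known under stronger assumptions. Collette and Iacono [9] support arbitrary updates in undirected graphs of constant highway dimension, in time logarithmic in $n$ and in the ratio of the lengths. Korhonen [15] maintains a tree decomposition in $2^{O(k)}\log n$ amortized time while the treewidth is at most $k$. These results do not cover all graphs with small labels: some weighted grids have polylogarithmic labels, but highway dimension and treewidth $\Omega(\sqrt n)$ [16]. In general graphs, exact distances require polynomial time per operation even if arcs are only inserted, unless the online matrix-vector (OMv) conjecture fails [13].

In this paper we show that, for insertions and length decreases, the *existence* of small labels is enough. Suppose that after each update the graph has unique shortest paths and some hub labeling with maximum label size at most a known bound $h$. We assume no relation between the labelings at different times. For every integer $d\ge1$, after polynomial preprocessing of the initial graph, we achieve

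$$\text{update time } n^{1/d}(h\log n)^{O(d)}\quad\text{and}\quad\text{query time }(h\log n)^{O(d)}.$$

The bounds are deterministic and worst-case, and they depend on neither the number of arcs nor their lengths. For polylogarithmic $h$, they give polylogarithmic queries with $O(n^\varepsilon)$ updates, or $2^{O(\sqrt{\log n\log\log n})}$ for both. To our knowledge, this is the first exact oracle with subpolynomial update and query time whose only structural assumption is on the label size.

We also consider deletions whose times are announced in advance. We handle them with similar amortized bounds if, for every time window, the arcs present throughout the window satisfy our assumption. Under the OMv conjecture, it is not enough that each individual graph satisfies it.

Our dynamic algorithm groups updates into batches of geometrically decreasing size, following Bentley and Saxe [5]. Chen et al. [7] and Forster et al. [11] combine such batches with approximate labels, and lose a factor in stretch at every level. Doing this exactly meets two obstacles. The hubs that the current graph needs may lie inside paths that earlier levels have replaced by single arcs. Moreover, the standard approximation algorithms for labels [4, 8] examine all pairs of vertices. Our main tool, a *compression* algorithm, addresses both. From labels of size $B$, it computes labels of size $O(h^2\log n)$ for any set $Y$ of vertices, in $|Y|(Bh\log n)^{O(1)}$ time. It finds new hubs inside the old paths, and the size of its output does not depend on $B$.

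This paper is organized as follows. Section 2 fixes the notation, and Section 3 introduces labels that are computed on demand. Section 4 presents the compression algorithm. Section 5 uses it to handle insertions, Section 6 treats deletions, and Section 7 lists open problems.

## 2 Preliminaries

All graphs are directed and have the same vertex set $V$, with $|V|=n\ge4$. Arcs have positive lengths, which we only add and compare. We allow parallel arcs, so shortening an arc is a special case of inserting one. If $t$ is reachable from $s$, we write $P_{st}$ for the shortest $s$–$t$ path and $\mathrm{dist}(s,t)$ for its length. A path *avoids* a set if none of its vertices, including its ends, belongs to the set. Logarithms are binary.

A *hub labeling* gives each vertex $v$ a forward label $L_f(v)$ and a backward label $L_b(v)$. These are sets of vertices, called hubs, with the *cover property*: if $t$ is reachable from $s$, then $L_f(s)\cap L_b(t)$ contains a vertex of $P_{st}$.

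We fix an integer $h$ with $1\le h\le n$, known to the algorithms. A graph is *narrow* if its shortest paths are unique and it has a hub labeling in which every label has at most $h$ hubs. (Uniqueness is the usual assumption in this area [2, 9, 16].) All graphs in Sections 3 to 5 are narrow. We set
$$\beta=128h^2(\lfloor\log n\rfloor+1)\qquad\text{and}\qquad\lambda=C\beta\log n,$$
where $C$ is a sufficiently large absolute constant. Thus $\lambda=O(h^2\log^2 n)$. All constants hidden in our bounds are absolute.

We store a walk as a balanced tree over its sequence of arcs, with subtree sizes, together with its total length. Trees are never modified and may share nodes [17]. For walks with $O(n)$ arcs, we can then find the $j$-th vertex, or concatenate two walks while keeping both operands, in $O(\log n)$ time. Sets and dictionaries are balanced search trees.

## 3 Label Oracles

Since we cannot afford to update all labels, we compute them on demand. We also let them contain walks that are not shortest.

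A *label oracle* $\Lambda$ for $G$ is a procedure that returns two fixed lists for any given vertex $u$. The list $\Lambda_f(u)$ consists of pairs $(c,W)$, where $c$ is a hub and $W$ is a $u$–$c$ walk in $G$. The list $\Lambda_b(u)$ consists of pairs $(c,W)$, where $W$ is a $c$–$u$ walk. We require that, whenever $t$ is reachable from $s$, there are entries $(c,W)\in\Lambda_f(s)$ and $(c,W')\in\Lambda_b(t)$ with $WW'=P_{st}$.

The oracle has *cost* $B$ if each list is produced in time at most $B$. In particular, each list has at most $B$ entries. An oracle may call oracles built earlier, and it never changes once built.

Whenever we assemble a list, we discard walks with $n$ or more arcs and keep only one walk of minimum length for each hub. Shortest paths are simple and unique, so this never loses one.

An oracle of cost $B$ supports three operations.

- **Path.** We find $P_{st}$, or learn that it does not exist, by minimizing the total length over the common hubs of $\Lambda_f(s)$ and $\Lambda_b(t)$. This takes $O(B\log n)$ time and is our query algorithm.
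- **Membership.** By uniqueness, $w$ lies on $P_{st}$ if and only if $\mathrm{dist}(s,w)+\mathrm{dist}(w,t)=\mathrm{dist}(s,t)$. This test takes $O(B\log n)$ time.
- **Fork.** The *fork* of $P_{uv}$ and $P_{uv'}$ is the last vertex of their common prefix. If the $j$-th vertices of these paths agree, then by uniqueness so do all earlier ones. Binary search therefore finds the fork in $O(B\log n+\log^2 n)$ time.

One insertion is easy to absorb if we accept a higher cost.

**Lemma 1.** *Let $G'$ be obtained from $G$ by inserting one arc. From an oracle of cost $B$ for $G$, we can build an oracle of cost $\lambda B$ for $G'$ in constant time.*

*Proof.* Let the new arc $e$ go from $a$ to $b$. The new oracle produces the old lists. It adds $(a,P_{ua})$ to the forward list of $u$ and $(a,eP_{bu})$ to its backward list, where the paths are computed in $G$ and omitted if they do not exist. This takes $O(B\log n)$ time, which is at most $\lambda B$.

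A shortest path of $G'$ that does not use $e$ is a shortest path of $G$, so old entries cover it. One that uses $e$ has the form $P_{sa}\,e\,P_{bt}$, so the new entries cover it. □

## 4 Compressing an Oracle

We are given an oracle $\Lambda$ of cost $B$ for $G$ and a set $Y\subseteq V$. Our goal is to find labels of size at most $\beta$ that cover all shortest paths between vertices of $Y$. The hubs may be arbitrary vertices of $G$.

We build sets $X_0=Y,X_1,X_2,\dots$, each at most half as large as the previous one. They need not be nested. As in a canonical labeling [2], a path will be covered by its most important vertex, where importance is the index of the last set that contains the vertex.

**Cutting a Tree.** We first show how to choose hubs without knowing a small labeling. The following lemma finds a few vertices that can replace *any* hub $x$ of $u$, except for a few targets.

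**Lemma 2.** *Let $S$ be a set of $qg$ vertices reachable from $u$. In $(|S|B\log n)^{O(1)}$ time we can find a set $F$ of at most $q$ vertices with the following property. For every vertex $x$, there are at most $2g$ vertices $v\in S$ such that $x$ lies on $P_{uv}$ and $P_{xv}$ avoids $F$.*

*Proof.* Sort the paths $P_{uv}$, $v\in S$, lexicographically by their vertex sequences. Each comparison takes one fork computation. Split the sorted list into $q$ blocks of $g$ consecutive paths. For each block, put into $F$ the fork of its first and last paths. The common prefix of these two paths is a prefix of every path in the block.

By uniqueness, the paths that contain $x$ are exactly those with prefix $P_{ux}$, so they form an interval of the sorted list. If a block lies inside this interval, its fork comes at or after $x$ on each of its paths $P_{uv}$, and hence lies on $P_{xv}$. At most two blocks meet the interval without lying inside it. □

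The symmetric statement, for paths that end at $u$, has the same proof.

**One Stage.** Stage $i$ is given $X_i$ and builds $X_{i+1}$, starting from the empty set and only adding vertices. We say that $u$ *sees* $v\in X_i$ *forward* if $P_{uv}$ exists and avoids the current set $X_{i+1}$. It sees $v$ *backward* if the same holds for $P_{vu}$.

For each vertex $c$, we maintain the set $I_f(c)$ of all $w\in X_i\cup X_{i+1}$ that have $c$ as a hub in $\Lambda_f(w)$. We define $I_b(c)$ in the same way from $\Lambda_b$. Only nonempty sets are stored. Two rules add vertices to $X_{i+1}$.

- **Frequency rule.** If $c\notin X_{i+1}$ and $|I_f(c)|+|I_b(c)|>16B$, add $c$.
- **Cutting rule.** If $y\in Y$ sees at least $128h^2$ vertices in one direction, let $S$ consist of exactly $128h^2$ of them. Apply Lemma 2 (or its symmetric version) to $y$ and $S$, with $q=4h$ and $g=32h$, and add the resulting set $F$.

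We apply the frequency rule exhaustively at the start of the stage and after every cut. We go through each $y\in Y$ and each direction once, applying the cutting rule for as long as it applies. The set of vertices seen by $y$ can only shrink. Hence, at the end of the stage, every $y\in Y$ sees fewer than $128h^2$ vertices in each direction.

The next lemma is the only place where we use the existence of small labels.

**Lemma 3.** *Stage $i$ applies the cutting rule at most $|X_i|/g$ times, and $|X_{i+1}|\le|X_i|/2$.*

*Proof.* Fix a hub labeling $(L^*_f,L^*_b)$ of $G$ with labels of size at most $h$. Consider the pairs $(x,v)$ such that $v\in X_i$, $x\in L^*_b(v)$, and $P_{xv}$ exists. There are at most $h|X_i|$ of them. Call such a pair *open* if $P_{xv}$ avoids $X_{i+1}$, and *closed* otherwise. A closed pair stays closed.

Consider a forward cut for $y$ and $S$. For each $v\in S$, choose a hub $x_v\in L^*_f(y)\cap L^*_b(v)$ on $P_{yv}$. Since $y$ sees $v$, the pair $(x_v,v)$ is open before the cut. The vertices $x_v$ take at most $h$ values. By Lemma 2, at most $2g$ of these pairs remain open for each value. The cut therefore closes at least $qg-2gh=2gh$ pairs.

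It follows that there are at most $|X_i|/(2g)$ forward cuts. The same bound holds for backward cuts. Together they add $a\le q|X_i|/g=|X_i|/8$ vertices.

Suppose the frequency rule adds $f$ vertices. Each vertex of $X_i\cup X_{i+1}$ appears in at most $2B$ of the sets $I_f(\cdot)$ and $I_b(\cdot)$, so
$$16Bf\le 2B\,(|X_i|+a+f).$$
Thus $f\le(|X_i|+a)/7\le 9|X_i|/56$, and $|X_{i+1}|=a+f\le 2|X_i|/7$. □

**Listing What a Vertex Sees.** We cannot afford to test all of $X_i$ for each $y$, or to walk along the paths. The frequency rule lets us avoid both.

**Lemma 4.** *When the frequency rule does not apply, the vertices seen by any vertex $u$ can be listed in $(B\log n)^{O(1)}$ time.*

*Proof.* We treat the forward direction. Build a set $N$ by going through the hubs $c$ of $\Lambda_f(u)$. If $c\in X_{i+1}$, add $c$ to $N$. Otherwise, add all of $I_b(c)$. Then $|N|\le16B^2$, and every vertex of $N$ is reachable from $u$.

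We claim that $N$ contains every $w\in X_i\cup X_{i+1}$ such that $P_{uw}$ exists and has no vertex of $X_{i+1}$ other than possibly $w$. Indeed, some common hub $c$ of $\Lambda_f(u)$ and $\Lambda_b(w)$ lies on $P_{uw}$. If $c\in X_{i+1}$, then $c=w$. Otherwise, $w$ was added as a member of $I_b(c)$.

So $N$ contains every vertex that $u$ sees. It also contains the first vertex of $X_{i+1}$ on every shortest path from $u$ that meets $X_{i+1}$. Therefore $u$ sees $v$ if and only if $v\in N\cap X_i$ and no vertex of $N\cap X_{i+1}$ lies on $P_{uv}$. At most $|N|^2$ membership tests decide this for all $v$. □

**Computing the Labels.** We run stages until we reach an empty set. At the end of each stage, we add to $L_f(y)$ the vertices that $y\in Y$ sees forward, and to $L_b(y)$ those that it sees backward. Each hub is stored with its shortest path from or to $y$.

**Theorem 1.** *Given an oracle of cost $B$ for a narrow graph and a set $Y\subseteq V$, we can compute in $|Y|(B\lambda)^{O(1)}$ time labels of size at most $\beta$ for the vertices of $Y$, with their paths, that have the cover property for all $s,t\in Y$.*

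*Proof.* By Lemma 3, there are at most $\lfloor\log n\rfloor+1$ stages. Each adds fewer than $128h^2$ hubs to a label, which gives the size bound.

Let $s,t\in Y$, with $t$ reachable from $s$. The path $P_{st}$ meets $X_0$. Let $i$ be the largest index such that it meets $X_i$, and let $c$ be a vertex of $X_i$ on it. The path avoids $X_{i+1}$, so at the end of stage $i$ the vertex $s$ sees $c$ forward and $t$ sees $c$ backward. Thus $c\in L_f(s)\cap L_b(t)$.

By Lemma 3, each stage enters $O(|Y|)$ vertices into the sets $I_f(\cdot)$ and $I_b(\cdot)$, and invokes Lemmas 2 and 4 a total of $O(|Y|)$ times. Storing the paths takes at most $2\beta|Y|$ path operations. The time bound follows. □

For $Y=V$, the stored labels are themselves an oracle, of cost $\lambda$.

## 5 Insertions

Repeated use of Lemma 1 gives a correct oracle whose cost grows quickly. Compressing it with $Y=V$ restores the cost, but takes at least $n$ steps. We now show how to undo most of the growth in time proportional to the number of insertions that caused it.

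**Absorbing a Batch.** The next lemma uses an expensive oracle for the current graph to extend a cheap oracle for an earlier graph. The cost of the result does not depend on that of the expensive oracle.

**Lemma 5.** *Let $G'$ be obtained from $G$ by inserting $k\ge1$ arcs. Given these arcs, an oracle $\Lambda$ of cost $B$ for $G$, and an oracle $\Lambda'$ of cost $B'$ for $G'$, we can build an oracle of cost $\lambda B$ for $G'$ in $k(BB'\lambda)^{O(1)}$ time.*

*Proof.* Let $Y$ consist of the hubs in $\Lambda_b(a)$ and $\Lambda_f(b)$, over all new arcs $(a,b)$. Then $|Y|\le2kB$. Apply Theorem 1 to $\Lambda'$ and $Y$, and store the resulting labels $L_f,L_b$. We write $P'$ for shortest paths in $G'$.

The new forward list of $u$ consists of $\Lambda_f(u)$ and the entries
$$(c,\;W P'_{xc})\qquad\text{for }(x,W)\in\Lambda_f(u),\ x\in Y,\ c\in L_f(x).$$
The new backward list consists of $\Lambda_b(u)$ and the entries
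$$(c,\;P'_{cy}W)\qquad\text{for }(y,W)\in\Lambda_b(u),\ y\in Y,\ c\in L_b(y).$$
Producing a list does not involve $\Lambda'$. It takes $O(B\beta\log n)$ time, which is at most $\lambda B$.

Consider a shortest path $P'_{st}$. If it has no new arc, it is a shortest path of $G$, and old entries cover it. Otherwise, let $a$ be the tail of its first new arc and $b$ the head of its last new arc.

The part from $s$ to $a$ is a shortest path of $G$. It therefore contains a hub $x$ of $\Lambda_b(a)$ with $(x,P'_{sx})\in\Lambda_f(s)$. Likewise, the part from $b$ to $t$ contains a hub $y$ of $\Lambda_f(b)$ with $(y,P'_{yt})\in\Lambda_b(t)$. Both $x$ and $y$ are in $Y$, so some $c\in L_f(x)\cap L_b(y)$ lies on the subpath $P'_{xy}$. The new lists of $s$ and $t$ contain $(c,P'_{sx}P'_{xc})$ and $(c,P'_{cy}P'_{yt})$, and these walks concatenate to $P'_{st}$. □

**A Bounded Number of Insertions.** We apply Lemma 5 recursively. To get worst-case bounds, we rebuild in the background, as in [18].

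**Lemma 6.** *Let $\kappa\ge2$ and $j\ge0$ be integers. There is a data structure $D_j$ that starts from an oracle of cost $B$ and accepts up to $4\kappa^j$ insertions, provided all the graphs are narrow. At all times it holds an oracle of cost $B^*=\lambda^{j+4}B$ for the current graph. Each insertion takes $\kappa(B^*)^{O(1)}$ time in the worst case.*

*Proof.* The structure $D_0$ applies Lemma 1 at most four times.

For $j\ge1$, let $\Lambda$ be the starting oracle, and divide the insertions into *phases* of length $p=2\kappa^{j-1}$. One copy of $D_{j-1}$ is *active*: it receives every insertion at once and supplies the current oracle. During the first two phases, the active copy is one started on $\Lambda$. During each phase $r\ge2$, we prepare its successor in two steps.

1. Let $\Lambda'$ be the oracle held at the end of phase $r-1$. Apply Lemma 5 to $\Lambda$, $\Lambda'$, and all arcs of phases $1,\dots,r-1$. Spread this work evenly over the first half of the phase. The result is an oracle of cost $\lambda B$ for the graph at the end of phase $r-1$.
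2. Start a new copy of $D_{j-1}$ on this oracle. At the $i$-th insertion of the second half of the phase, feed it arcs $2i-1$ and $2i$ of the phase. These have already arrived, because $2i\le p/2+i$.

At the end of the phase, the new copy is up to date and replaces the active one. Every copy receives the arcs of at most two phases, which is within its capacity $2p=4\kappa^{j-1}$. Every copy starts from an oracle of cost at most $\lambda B$, so by induction it holds oracles of cost $\lambda^{(j-1)+4}\cdot\lambda B=B^*$.

An insertion into $D_j$ causes at most three insertions into copies of $D_{j-1}$. Its share of the first step is $4\kappa^j(B^*)^{O(1)}/(p/2)=\kappa(B^*)^{O(1)}$. The same bound $B^*$ holds at every depth of the recursion, so the insertion times satisfy
$$T_j\le 3T_{j-1}+\kappa(B^*)^{c}$$
for an absolute constant $c$. Hence $T_j=O(3^j\kappa(B^*)^c)$, and $3^j\le B^*$. □

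**The Complete Algorithm.** It remains to obtain the first oracle and to remove the limit on the number of insertions.

**Theorem 2.** *Consider a graph that undergoes arc insertions and length decreases and is narrow at all times. For every integer $d\ge1$, there is a deterministic data structure that handles each update in $n^{1/d}(h\log n)^{O(d)}$ time and answers each exact distance query in $(h\log n)^{O(d)}$ time, both in the worst case. It needs polynomial preprocessing time, and none if the initial graph has no arcs. For a suitable $d$, both bounds are*
$$2^{O\left(\sqrt{\log n\,\log(h\log n)}\right)}.$$

*Proof.* If there are no arcs, let each list of $u$ consist of $u$ and the empty walk. Otherwise, compute and store all shortest paths. The lists $\Lambda_f(u)=\{(v,P_{uv})\}_v$ and $\Lambda_b(u)=\{(u,P_{uu})\}$ form an oracle of cost $O(n)$, which we compress by Theorem 1 with $Y=V$. In both cases we start from an oracle of cost $\lambda$.

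Let $\kappa=\lceil n^{1/d}\rceil$. We run the scheme from the proof of Lemma 6 for any number of phases, using copies of $D_d$ and phases of length $2\kappa^d$. The only change is that the first step applies Theorem 1 to $\Lambda'$ with $Y=V$, instead of Lemma 5. Every copy thus starts from an oracle of cost $\lambda$, and the current oracle has cost $\lambda^{d+5}$.

The first step takes $n\lambda^{O(d)}$ time and is spread over $\kappa^d\ge n$ insertions. By Lemma 6, an update therefore takes $\kappa\lambda^{O(d)}$ time. A query takes $O(\lambda^{d+5}\log n)$ time. For the last claim, take $d=\lceil\sqrt{\log n/\log\lambda}\,\rceil$ and note that $\log\lambda=O(\log n)$. □

A query also returns the tree that represents the path, so the arcs can be listed in time linear in their number. Since oracles never change, keeping a pointer to one lets us query that version of the graph at any later time.

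## 6 Deletions

We now consider a sequence $G_0,\dots,G_U$ in which each step inserts a new arc or deletes one. We say that deletions are *announced* if $U$ is known and each arc, when it first appears, comes with the step at which it will be deleted (if any).

**Time Windows.** For $i\le j$, the *window graph* $G[i,j]$ consists of the arcs that belong to all of $G_i,\dots,G_j$. We will assume that all window graphs are narrow. If there are only insertions, or only deletions, this just says that each $G_i$ is narrow.

As another example, let every road have a permanent arc with its worst travel time, and let each traffic report add a faster parallel arc with an expiry step. The assumption then holds if the network is narrow for every subset of the reports.

We split time recursively, as is standard for offline algorithms and for known deletion orders [7, 10, 19].

**Theorem 3.** *Suppose that deletions are announced and all window graphs are narrow. For every integer $d\ge1$, the $U\ge1$ updates can be handled deterministically in $U^{1+1/d}(h\log n)^{O(d)}$ total time, with exact queries in $(h\log n)^{O(d)}$ worst-case time. This needs polynomial preprocessing of $G[0,U]$, and none if that graph has no arcs.*

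*Proof.* Let $\kappa=\lceil(U+1)^{1/(2d)}\rceil$. Split $[0,U]$ recursively into at most $\kappa$ intervals of nearly equal size. This gives a tree of depth at most $2d$ whose leaves are single steps. At step $\tau$ we hold an oracle for $G[i,j]$ for each tree interval $[i,j]$ that contains $\tau$. At depth $t$, its cost is $\lambda^{t+1}$. The oracle for the root is built as in Theorem 2. The oracle for the leaf answers queries, because $G[\tau,\tau]=G_\tau$.

Let $[i',j']$ be a child of $[i,j]$. When we reach step $i'$, consider the chain
$$G[i,j]\subseteq G[i+1,j]\subseteq\dots\subseteq G[i',j]\subseteq G[i',j-1]\subseteq\dots\subseteq G[i',j'].$$
All these graphs are narrow, and each has at most one arc more than the previous one. The added arcs are present at step $i'$, so we know their insertion and deletion steps. A table indexed by step lists them, in order, in $O(j-i+1)$ time.

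If there are no such arcs, the child uses the oracle of its parent. Otherwise, we insert them into a copy of $D_{2d}$ started on the oracle of the parent. We then apply Lemma 5 to the oracle of the parent and the resulting oracle. This gives an oracle for the child whose cost is $\lambda$ times that of the parent.

The work is $(j-i+1)\kappa\lambda^{O(d)}$ for each of the at most $\kappa$ children. Intervals of equal depth are disjoint, so the total is $2d(U+1)\kappa^2\lambda^{O(d)}=U^{1+1/d}\lambda^{O(d)}$. □

For $U=n^{O(1)}$, the amortized time per operation is again $2^{O(\sqrt{\log n\,\log(h\log n)})}$.

**A Lower Bound.** One may ask whether it suffices that each $G_i$ is narrow. In the OMv problem, we are given an $N\times N$ Boolean matrix $M$ and then $N$ vectors, and must output each Boolean product $Mv$ before seeing the next vector. The OMv conjecture [13] states that this cannot be done in $O(N^{3-\varepsilon})$ time for any $\varepsilon>0$. Our reduction hides the matrix behind shorter detours and uses deletions to expose one row at a time.

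**Theorem 4.** *Let $0<\varepsilon<1$ and $h=4\lceil\log n\rceil+4$. Unless the OMv conjecture fails, no algorithm that starts from the graph without arcs supports insertions, announced deletions, and distance queries in $O(n^{1-\varepsilon})$ amortized time per operation, even if the graph is narrow at all times.*

*Proof.* Let $\ell=\lceil\log N\rceil$, and name the rows of $M$ by distinct strings $r=r_1\dots r_\ell$ of bits. The vertices are the rows, the columns $c_1,\dots,c_N$, two sinks $t_0,t_1$, and vertices $p_{i,b},q_{i,b}$ for $1\le i\le\ell$ and $b\in\{0,1\}$. Thus $n=O(N)$. We insert the following arcs, in this order:

- an arc $(r,p_{i,r_i})$ of length $i$, for every row $r$ and every $i$;
- a *switch* $(p_{i,b},q_{i,b})$ of length $1$, for every $i$ and $b$;
- an arc $(q_{i,b},c_k)$ of length $1$, for every $i$, $b$, and $k$;
- a *matrix arc* $(r,c_k)$ of length $\ell+3$, whenever $M_{rk}=1$.

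When a vector $v$ arrives, we insert an arc $(c_k,t_{v_k})$ of length $k$ for every $k$. We then test the rows in a fixed order. To test $r$, we delete the $\ell$ switches $(p_{i,r_i},q_{i,r_i})$, query $\mathrm{dist}(r,t_1)$, and insert the switches again. At the time of the query, $r$ reaches columns only by its matrix arcs, so the distance is finite if and only if $(Mv)_r=1$. After the last row, we delete the arcs into the sinks.

The deletion steps do not depend on the vectors, so they can be announced. There are $O(N^2\log N)$ operations, and the supposed algorithm would solve OMv in $O(N^{3-\varepsilon}\log N)$ time. It remains to check that every graph is narrow.

The paths from a row to a column have distinct lengths: $i+2$ through bit $i$, and $\ell+3$ for a matrix arc. Arcs into the sinks exist only after the initial insertions. From then on, all columns reachable from a given vertex are at the same distance from it, so its shortest path to a sink uses the eligible column of smallest index. All other pairs are joined by at most one path. Hence shortest paths are unique.

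While $r$ is being tested, every other row differs from $r$ in some bit and keeps the corresponding switch. It reaches every column within distance $\ell+2$, so none of its matrix arcs lies on a shortest path. Outside the tests, this holds for all rows that have matrix arcs. Thus every shortest path with at least one arc contains a vertex $p_{i,b}$ or $q_{i,b}$, a sink, or the row being tested. These at most $4\ell+3$ vertices, together with $u$ itself, form valid labels for each vertex $u$. □

## 7 Conclusion

When shortest paths are unique, the existence of small hub labels at all times is enough to maintain exact distances under insertions and length decreases in subpolynomial time. Under the OMv conjecture, it is not enough once deletions are added. Our results are theoretical: we have not optimized the exponents or implemented the algorithms.

Several questions remain open. We do not know whether updates and queries can both take $(h\log n)^{O(1)}$ time. Our algorithm loses a factor of $\lambda$ per level because compression controls the labels of $Y$ only. We also do not know whether Theorem 3 holds for unannounced deletions, even without insertions. Finally, Lemma 2 relies on unique shortest paths, and it would be useful to handle labelings that are small only because they exploit ties.
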